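# Minimax rates for nonparametric regression with several heterogeneous and incomplete datasets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately a regression function can be estimated from an internal dataset and any fixed number of external datasets, each with its own size, subset of covariates and population. A population is described by the size and smoothness of its log density ratio in each variable separately, and no smoothness is required. We assume a sub-Gaussian response, a fixed number of bounded covariates with a positive smooth density given the response, and log density ratios growing at most linearly in the response. Under these conditions, one formula gives the minimax pointwise and integrated mean squared errors up to constant factors, for all sample sizes. A sequential calibration estimator attains the rate. Datasets biased in different variables correct one another, and a dataset that cannot improve the rate alone may bring it to the parametric rate when combined with another. For integrated error, the smoothness and heterogeneity parameters need only lie in known ranges, at an additive cost of order $\log\log n/n$, where $n$ is the internal sample size.

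**KEYWORDS** Calibration; data integration; external data; heterogeneous populations; minimax rate; unmeasured covariates

## 1. Introduction

A study with its own random sample, the internal dataset, can often draw on larger external datasets such as registries and earlier cohorts. For a response $Y$ and a $p$-dimensional covariate vector $U$, we consider nonparametric estimation of

$$\mu_1(u)=E(Y\mid U=u,D=1),\tag{1}$$

where $D$ labels the dataset and $D=1$ is internal. External data bring two difficulties: their populations differ from the internal one, and some components of $U$ may be unmeasured.

Building on Chatterjee et al. (2016) and Dai and Shao (2023), Dai and Shao (2024) proposed kernel estimators that address both difficulties for one external dataset. They found no clear benefit from enlarging an external dataset that lacks covariates, but gave no lower bound. For several external datasets with different covariates and populations, they only outlined a strategy. This leaves open how much a given collection of datasets is worth.

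Other work answers this question for particular links between populations.

- Rates are known when the regression functions differ by a smooth or small offset (X. Wang et al., 2016; Cai & Pu, 2024), and for classification under label shift (Maity et al., 2020).
- Under covariate shift, two datasets can give a faster rate than either alone (Zhou & Yang, 2025; Zamolodtchikov, 2026; Wu et al., 2026).
- Risebrow and Berrett (2026) treat missing covariates in linear regression, and Kwon and Ham (2026) treat predictors trained on different covariates.
- S. Li and Luedtke (2023) and Graham et al. (2024) allow general patterns of measured variables and shared conditional distributions, but estimate finite-dimensional parameters.

We answer the question at the level of rates, for arbitrary sample sizes and patterns of measured covariates. The heterogeneity may be absent, small, smooth or unrestricted, independently in each covariate of each dataset. We assume that the internal distribution is smooth, the response is sub-Gaussian, and the populations overlap.

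Section 2 describes the model and an estimator that passes through the datasets one at a time. Section 3 defines the rate and the order of the datasets. Section 4 gives matching upper and lower bounds and an adaptive estimator. Section 5 works out special cases, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Combining datasets by sequential calibration

### 2.1. Heterogeneous populations

There are $K$ independent datasets. The internal one has $N_1=n$ independent and identically distributed (iid) copies of $(Y,U)$, where $Y$ has distribution $\nu$ and, given $Y=y$, $U$ has density $f(u\mid y)$ on $\mathscr U=[0,1]^p$. For $S\subseteq\{1,\dots,p\}$, a subscript $S$ denotes a sub-vector of $u$, or a function with the other coordinates integrated out.

Dataset $k$ has $N_k$ iid copies of $(Y,U_{S_k})$ from

$$\exp\{\gamma_ky+\alpha_k(y,u_{S_k})\}\,f_{S_k}(u_{S_k}\mid y)\,du_{S_k}\,\nu(dy),\tag{2}$$

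with unknown $\gamma_k$ and $\alpha_k$. When $\alpha_k$ is free of $y$, this is the semiparametric model (8) of Dai and Shao (2024).

We measure smoothness one coordinate at a time. For $s\ge0$ and $i_s=\max(\lceil s\rceil-1,0)$, let

$$[g]_{j,s}=\sum_{i=1}^{i_s}\|\partial_j^ig\|_\infty+\sup\frac{|\partial_j^{i_s}g(u)-\partial_j^{i_s}g(u')|}{|u_j-u_j'|^{s-i_s}},$$

where the supremum is over $u\ne u'$ differing only in coordinate $j$. In particular, $[g]_{j,0}$ is the oscillation of $g$ in $u_j$. With $\langle y\rangle=1+|y|$, the heterogeneity of dataset $k$ is described by

$$\begin{gathered}|\gamma_k|\le\tau,\qquad |\alpha_k(y,\cdot)|\le L\langle y\rangle,\qquad|\alpha_k(y,\cdot)-\alpha_k(0,\cdot)|\le\epsilon_{k0}\langle y\rangle,\\ [\alpha_k(y,\cdot)]_{j,s_{kj}}\le\epsilon_{kj}\langle y\rangle,\quad j\in S_k,\end{gathered}\tag{3}$$

for all $y$. Here $\tau\in[0,L]$, $\epsilon_{kj}\in[0,2L]$, and $s_{kj}\in[0,m]$ for a fixed integer $m\geq 1$.

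The choice $\epsilon_{kj}=0$ says that selection into dataset $k$ does not depend on $U_j$, given the other measured variables. The choice $\epsilon_{kj}=2L$, $s_{kj}=0$ imposes no restriction in that coordinate. For the internal dataset, $S_1=\{1,\dots,p\}$ and $\gamma_1=\alpha_1=\epsilon_{1j}=s_{1j}=0$.

### 2.2. Correcting one biased dataset with another

Fix $y$ and let $U=(X,Z)$. Suppose that one dataset has given us $g=fw(x)$ and that another has density $fw'(z)$, with $w$ and $w'$ unknown.

A likelihood update of $g$ by a function of $x$ matches the $X$-margin of the second dataset. The result is $f\cdot E\{w'(Z)\mid X=x\}$, which is in general still biased in $x$.

Instead, weight the second dataset by $1/g$. Its weighted density is $w'(z)/w(x)$, from which $f$ has disappeared. Choose $\theta(x)$ so that further weighting by $e^{-\theta(x)}$ makes the $X$-margin uniform. Then $ge^\theta=f\int w'$, which is proportional to $f$.

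Our estimator repeats this step. The weights are the raking weights of Deville and Särndal (1992), and the cancellation also underlies interaction screening (Vuffray et al., 2016). Recovering a joint distribution from conditionals is a classical idea (Gelman & Speed, 1993).

### 2.3. The estimator

Let $A\subseteq\{1,\dots,p\}$, and let $b=(b_j)_{j\in A}$ be dyadic, that is, $b_j\in\{1,1/2,1/4,\dots\}$. Divide $\mathscr U$ into cells of side $b_j$ in each coordinate $j\in A$. Let $\mathcal V(A,b)$ be the space of functions of $u_A$ that, on each cell, are polynomials of degree less than $m$ in every coordinate. If $A$ is empty, it consists of the constants.

A *plan* is a precision $r\in(0,1]$ and a list of stages $l=1,\dots,q$. Stage $l$ has a dataset $k_l$ and a space $\mathcal V_l=\mathcal V(A_l,b^{(l)})$ with $A_l\subseteq S_{k_l}$. The datasets are distinct, and the internal one can only come last. The last dataset must have at least two observations. Half of them are reserved and not used in the stages.

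As in K.-C. Li (1991), we slice the response. For every integer $i$, divide $[i,i+1)$ into $\lceil r^{-1}\exp(-|i|^{3/2})\rceil$ equal intervals. A slice $I$ has left endpoint $y_I$ and length $|I|$, and we put $M_I=2+|y_I|$.

In each slice, start from $\widehat g_0=1$. At stage $l$, write $S=S_{k_l}$ and use the $n_{lI}$ observations of dataset $k_l$ in the slice to compute

$$\widehat\theta_l\in\mathop{\arg\min}_{\theta\in\mathcal V_l,\ \|\theta\|_\infty\le BM_I}\left\{\frac1{n_{lI}}\sum_{i:Y_i\in I}\frac{e^{-\theta(U_{i,A_l})}}{\widehat g_{l-1,S}(U_{i,S})}+\int\theta\right\},\qquad\widehat g_l=\widehat g_{l-1}e^{\widehat\theta_l}.\tag{4}$$

Here $B$ is a large constant, and $\widehat\theta_l=0$ if $n_{lI}=0$. Problem (4) is convex and separates over cells.

Let $\widehat g(u\mid y)$ be $\widehat g_q(u)$ for the slice containing $y$. With sums over the reserved observations, define

$$\widehat h(u,t)=\sum_iY_ie^{-tY_i}\widehat g(u\mid Y_i)\Big/\sum_ie^{-tY_i}\widehat g(u\mid Y_i),\tag{5}$$

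truncated to $[-B,B]$. This is a kernel regression estimator whose kernel has been learned from the datasets.

If the last dataset is internal, set $\widehat\gamma=0$. Otherwise, let $\widehat\gamma$ minimize $|\sum_{i=1}^n\{Y_i-\widehat h(U_i,t)\}|$ over $|t|\le\tau$, using the internal data. Our estimator is

$$\widehat\mu_1(u)=\widehat h(u,\widehat\gamma).\tag{6}$$

## 3. Ordering datasets with unmeasured covariates

Let $\beta_j\in(0,m]$ be the smoothness of $\log f$ in $u_j$. A *perturbation* is a triple $(\delta,A,b)$ consisting of a height $\delta\in(0,1]$, a set $A\subseteq\{1,\dots,p\}$, and widths $b_j\in(0,1]$ with $\delta\le b_j^{\beta_j}$ for $j\in A$. It represents a change of $\mu_1$ that oscillates in the covariates of $A$. The set $A$ may be empty, and the widths need not be dyadic.

Dataset $k$ *misses* the perturbation if at least one of the following holds.

(i) It lacks a covariate: $A\not\subseteq S_k$.

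(ii) Its heterogeneity can absorb the change: $A\subseteq S_k$, $\delta\le\epsilon_{k0}$, and $\delta\le\epsilon_{kj}b_j^{s_{kj}}$ for all $j\in A$.

(iii) It is too small: $N_k\delta^2\prod_{j\in A}b_j\le1$.

Define

$$\delta_*=\sup\{\delta:\text{ some perturbation of height }\delta\text{ is missed by all }K\text{ datasets}\}.\tag{7}$$

For $r\in(\delta_*,1]$, the following rule produces a plan. Start with $A=\{1,\dots,p\}$ and $b_j=r^{1/\beta_j}$.

1. Choose a dataset $k$ that does not miss $(r,A,b)$. One exists because $r>\delta_*$. Add a stage with dataset $k$, set $A$, and the widths $b_j$ rounded down to dyadic values.
2. If $\epsilon_{k0}<r$, stop.
3. Delete from $A$ every $j$ with $\epsilon_{kj}<r$. For each remaining $j$ with $s_{kj}>0$, replace $b_j$ by $\max\{b_j,(r/\epsilon_{kj})^{1/s_{kj}}\}$. Return to step 1.

After step 3, dataset $k$ satisfies (ii), and it continues to do so as $A$ shrinks and $b$ grows. Hence no dataset is chosen twice, and the rule stops within $K$ stages. Choosing the internal dataset stops it at once.

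## 4. Minimax rates

The first result bounds the risk of (6).

**Theorem 4.1:** *Let $L\ge4$ and assume the following conditions.*

(B1) *In the internal population, $E\exp(Y^2/L)\le L$ and $\mathrm{Var}(Y)\ge1/L$.*

(B2) *For all real $y,y'$ and all $u$ and $j$,*

$$|\log f(u\mid y)|\le L\langle y\rangle,\qquad[\log f(\cdot\mid y)]_{j,\beta_j}\le L\langle y\rangle,\qquad\left|\log\frac{f(u\mid y)}{f(u\mid y')}\right|\le L|y-y'|.$$

(B3) *The external populations satisfy* (2) *and* (3).

*There are constants $B$ and $C$, depending only on $p,K,m,L$, such that for every $r\in(\delta_*,1]$ the estimator* (6) *with the plan of Section 3 satisfies*

$$\sup_{u\in\mathscr U}E\{\widehat\mu_1(u)-\mu_1(u)\}^2\le C\{r^2+\min(\tau^2,n^{-1})\}.\tag{8}$$

For suitable $L$, (B1)–(B2) hold when $Y-\mu_1(U)$ is an independent normal error and both $\mu_1$ and the log density of $U$ are Hölder smooth. They also hold for a binary response with positive smooth class densities. The external densities may be discontinuous.

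The next result shows that no estimator has a better rate.

**Theorem 4.2:** *Let $\mathcal R$ be the minimax risk for estimating $\mu_1$ from all $K$ datasets, over all populations satisfying* (B1)–(B3). *The risk may be the mean squared error at any fixed $u\in\mathscr U$ or the mean integrated squared error. In either case,*

$$\mathcal R\asymp\delta_*^2+\min(\tau^2,n^{-1}),\tag{9}$$

*where $\asymp$ means equality up to positive factors depending only on $p,K,m,L$.*

Thus (i)–(iii) and the unknown $\gamma_k$ are the only obstacles to borrowing information. The constants are uniform in the sample sizes and in the $\epsilon_{kj}$, so (9) also covers heterogeneity that vanishes as $n$ grows.

The plan depends on parameters that are rarely known. To avoid them, fix $\beta_0>0$ and split the internal dataset in half. Using the first half and the external data, compute (6) with $\tau=L$ for every plan with dyadic $r\ge n^{-1/2}$ and all widths at least $n^{-1/(2\beta_0)}/2$. Among these estimators and the zero function, let $\widehat\mu_1^{\,\mathrm{ad}}$ have the smallest squared prediction error on the second half.

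**Theorem 4.3:** *Assume* (B1)–(B3), *$n\ge3$, and $\beta_j\ge\beta_0$ for all $j$. Then*

$$E\int\{\widehat\mu_1^{\,\mathrm{ad}}(u)-\mu_1(u)\}^2du\le C\left(\delta_*^2+\frac{\log\log n}{n}\right),\tag{10}$$

*where $C$ depends only on $p,K,m,L,\beta_0$. If only some external datasets satisfy* (B3), *then* (10) *holds with $\delta_*$ computed from those and the internal dataset, whatever the other populations are.*

When each $\epsilon_{kj}$ is either zero or of constant order, the rate has a closed form.

**Corollary 4.1:** *Suppose that every $\epsilon_{kj}$ is zero or at least one. Then*

$$\delta_*^2\asymp\max_{A,\,\mathcal E}\ N(A,\mathcal E)^{-2/\{2+d(A,\mathcal E)\}}.\tag{11}$$

*Here $A$ ranges over subsets of $\{1,\dots,p\}$, and $\mathcal E$ over possibly empty sets of external datasets that have $A\subseteq S_k$ and $\epsilon_{kj}>0$ for all $j\in A\cup\{0\}$. The sample size and dimension are*

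$$N(A,\mathcal E)=\max\{N_k:k\notin\mathcal E,\ A\subseteq S_k\},\qquad d(A,\mathcal E)=\sum_{j\in A}\frac1{\max(\beta_j,\max_{k\in\mathcal E}s_{kj})}.$$

## 5. Consequences

We assume the conditions of Theorem 4.2 and Corollary 4.1, and write $s_{kj}=\infty$ when $\epsilon_{kj}=0$. With $d=\sum_j1/\beta_j$, the internal dataset alone gives the rate $n^{-2/(2+d)}$.

### 5.1. One external dataset

Let $N_2=N\ge n$. If a covariate is unmeasured, the rate remains $n^{-2/(2+d)}$, even for identical populations and arbitrarily large $N$. At the level of rates, the lack of benefit noted by Dai and Shao (2024) is therefore unavoidable in this model.

If all covariates are measured and $\epsilon_{20}=0$, as in their semiparametric model, the rate is $N^{-2/(2+d)}+\min(\tau^2,n^{-1})$. If instead $\epsilon_{20}\ge1$, it is

$$N^{-2/(2+d)}+n^{-2/(2+d')},\qquad d'=\sum_j1/\max(\beta_j,s_{2j}).$$

As $n$ and $N/n$ grow, this improves on the internal rate if and only if $s_{2j}>\beta_j$ for at least one $j$. No regularity is needed in the other variables. Such a covariate is a weaker version of a nonresponse instrument (S. Wang et al., 2014).

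Under unrestricted heterogeneity the rate does not improve. This is compatible with Theorem 4.1 of Dai and Shao (2024), which improves on a second-order kernel while assuming more than two derivatives.

### 5.2. Several datasets with all covariates

Suppose that every external dataset measures $U$ and has $\epsilon_{k0}\ge1$. List the datasets by decreasing size, $N_{(1)}\ge N_{(2)}\ge\cdots$, stopping at the internal one. Then

$$\mathcal R\asymp\max_lN_{(l)}^{-2/(2+d_l)},\qquad d_l=\sum_j\frac1{\max(\beta_j,s_{(1)j},\dots,s_{(l-1)j})}.$$

Each dataset pays only for the dimension left by the larger ones.

For example, let $p=4$ and $\beta_j=2$, so that the internal rate is $n^{-1/2}$. Let dataset 2 be selected arbitrarily on $(Y,U_1,U_2)$ and dataset 3 on $(Y,U_3,U_4)$. Either one, however large, gives at best $n^{-2/3}$. Together they give $n^{-1}$ once $N_2\ge n^2$ and $N_3\ge n^{3/2}$.

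### 5.3. Several datasets with unmeasured covariates

Suppose that selection into dataset $k$ depends arbitrarily on the variables in $T_k\subseteq S_k\cup\{0\}$ and on no others, where $0$ stands for $Y$ and $\tau=0$. Let $n_A$ be the largest $N_k$ with $A\subseteq S_k$ and $A\cup\{0\}\not\subseteq T_k$. Then

$$\mathcal R\asymp\max_An_A^{-2/(2+\sum_{j\in A}1/\beta_j)}.$$

In the last example, replace dataset 3 by one that measures only $(Y,U_1,U_2)$ and is selected on $Y$. As the only external dataset, it leaves the rate at $n^{-1/2}$. Added to dataset 2, it improves the rate from $n^{-2/3}$ to $n^{-1}$. Screening external datasets one at a time can therefore discard a valuable one.

## 6. Discussion

Our results concern rates. The constants are not sharp and may grow quickly with $p$ and $K$, and we have not studied numerical performance. Adaptation is proved only for integrated error, and we do not know whether the factor $\log\log n$ is necessary.

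Condition (B2) requires smoothness of the joint distribution, and (3) requires overlap. Our model therefore does not contain those of Cai and Pu (2024) or Zamolodtchikov (2026), which allow rough or poorly overlapping covariate distributions.

The lower bound is a worst case over (B1)–(B3). Under further restrictions on $\mu_1$, the error distribution or $\alpha_k$, the upper bound remains valid but need not be optimal.

## Appendix

Functions of sub-vectors are regarded as functions on $\mathscr U$. Constants $C$ depend only on $p,K,m,L$ and, once it is chosen, $B$. Given $M\ge1$, $O^*(x)$ denotes a quantity bounded in norm by $e^{CM}x$, uniformly in $u$.

On a cell, $\mathrm{av}$ denotes the average, and $z$ is a basis of the cell polynomials that is orthonormal under $\mathrm{av}$. Thus $\|z\|\le C$ and $\|\zeta\|\le\|z^\top\zeta\|_\infty\le C\|\zeta\|$ for a coefficient vector $\zeta$.

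If the first $m$ derivatives of $F$ are bounded by $F_0$ on an interval containing the range of $g$, the chain rule gives

$$[F\circ g]_{j,s}\le CF_0\,[g]_{j,s}(1+[g]_{j,s})^{m-1},\qquad0\le s\le m.\tag{A1}$$

The following lemma describes the population version of (4).

**Lemma A.1:** *Let $\mathcal V=\mathcal V(A,b)$, and let $|\log W|,|\log W'|\le CM$.*

(a) *The functional $\int(We^{-\theta}+\theta)$ has a unique minimizer $\Theta(W)$ in $\mathcal V$. It satisfies $\|\Theta(W)\|_\infty\le CM$ and is characterized by*

$$\int\phi\,(We^{-\theta}-1)=0\quad\text{for all }\phi\in\mathcal V.\tag{A2}$$

(b) *$\Theta(e^\eta W)=\eta+\Theta(W)$ for $\eta\in\mathcal V$.*

(c) *$\Theta(W)-\Theta(W')=O^*(\|W-W'\|_\infty)$.*

(d) *Let $j\in A$ and $[W]_{j,s}\le\epsilon=O^*(1)$, with $s\le m$. Then $\Theta(W)$ is within $O^*(\epsilon)$ of a function free of $u_j$. If $s>0$ and $b'\geq b_j$ is dyadic, it is also within $O^*(\epsilon b'^s)$ of the space obtained by replacing $b_j$ with $b'$.*

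**Proof:** (a) The functional is strictly convex and coercive, which gives existence, uniqueness and (A2). Put $M'=\|\log W\|_\infty$ and work on one cell.

By (A2), $\mathrm{av}(We^{-\theta})=1$, so $\mathrm{av}\,e^{-\theta}\le e^{M'}$. Jensen's inequality then gives $\mathrm{av}\,\theta_-\le\log(1+e^{M'})\le M'+1$ for the negative part of $\theta$. Comparing $\theta$ with the constant $M'$ gives $\mathrm{av}\,\theta\le M'$. Hence $\mathrm{av}|\theta|\le3M'+2$, and equivalence of norms on polynomials gives the bound.

(b) This follows from (A2).

(c) On a cell, the Hessian $\mathrm{av}(zz^\top We^{-\theta})$ has eigenvalues at least $e^{-CM}$ when $\|\theta\|_\infty\le CM$. On the same set, the gradients for $W$ and $W'$ differ by $O^*(\|W-W'\|_\infty)$.

(d) Let $\mathcal V^-$ be the space with $j$ deleted from $A$. Freezing $u_j$ maps $\mathcal V$ into $\mathcal V^-$. Therefore, if (A2) holds over $\mathcal V^-$ at each fixed $u_j$, it holds over $\mathcal V$. For $W'=W|_{u_j=0}$, this shows that $\Theta(W')$ is free of $u_j$. Since $\|W-W'\|_\infty\le\epsilon$, (c) gives the first claim.

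For the second claim we may assume $\epsilon b'^s\le e^{-CM}$ with $C$ large, since otherwise the zero function suffices by (a). On each dyadic interval of length $b'$, replace $W$ by its Taylor polynomial $\widetilde W$ of degree $i_s$ in $t=u_j$. Then $|\widetilde W-W|\le\epsilon b'^s$, $|\log\widetilde W|\le CM$, and all $t$-derivatives of $\widetilde W$ are bounded by $C\epsilon$.

For fixed $t$, let $\theta_t\in\mathcal V^-$ be the minimizer in (a) for $\widetilde W(t,\cdot)$. On each cell of $\mathcal V^-$, its coefficients $\zeta(t)$ solve

$$\mathrm{av}\big[z\{\widetilde W(t,\cdot)e^{-z^\top\zeta}-1\}\big]=0.$$

The left side is smooth in $(t,\zeta)$ on each interval. Its inverse Jacobian in $\zeta$ and its derivatives up to order $m$ are $O^*(1)$, and every derivative involving $t$ is $O^*(\epsilon)$. Repeated implicit differentiation gives $\zeta^{(i)}(t)=O^*(\epsilon)$ for $1\le i\le m$.

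Let $\theta^\circ$ be the Taylor polynomial of $\theta_t$ of degree $m-1$ in $t$ on each interval. It lies in the coarser space, hence in $\mathcal V$, and $\theta^\circ-\theta_t=O^*(\epsilon b'^m)=O^*(\epsilon b'^s)$.

Put $W^\circ=\widetilde We^{\theta^\circ-\theta_t}$. Since $W^\circ e^{-\theta^\circ}=\widetilde We^{-\theta_t}$, equation (A2) holds at each fixed $t$, and so $\Theta(W^\circ)=\theta^\circ$. As $W^\circ-W=O^*(\epsilon b'^s)$, (c) completes the proof. ■

**Proof of Theorem 4.1:** Let $J_l$ be the number of cells of $\mathcal V_l$, and let $\Theta_l$ be the map of Lemma A.1 for $\mathcal V_l$. Since dataset $k_l$ fails (iii),

$$N_{k_l}>r^{-2},\qquad J_l\le2^pN_{k_l}r^2.\tag{A3}$$

The proof has four steps. In the first two, fix a slice $I$ with $\pi_I=\nu(I)>0$, and write $M=M_I$ and $f_I=f(\cdot\mid y_I)$.

*Step 1: the target of each stage.* Let $\pi_{lI}$ be the probability of $Y\in I$ in population $k=k_l$. By (3), $|\log(\pi_{lI}/\pi_I)|\le2LM$. Define

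$$W_l=\pi_{lI}^{-1}\int_I\exp\{\gamma_ky+\alpha_k(y,\cdot)\}\,\nu(dy).$$

Then $|\log W_l|\le4LM$, and (A1) gives $[W_l]_{j,s_{kj}}=O^*(\epsilon_{kj})$. By the Lipschitz condition in (B2), the covariates of dataset $k$ given $Y\in I$ have density

$$\widetilde f_l=f_{I,S_k}W_l+O^*(|I|).\tag{A4}$$

Put $g_0=1$ and $g_l=f_I\exp\{\Theta_l(W_l)\}$. We claim that for $1\le l\le q$ there is $\eta_l\in\mathcal V_l$ with

$$\log(g_{l-1}/f_I)=\eta_l+O^*(r),\qquad\|\eta_l\|_\infty\le CM.\tag{A5}$$

Let $\Pi_j$ be the $L_2$ projection in $u_j$ onto the piecewise polynomials used by $\mathcal V_l$, or onto the constants if $j\notin A_l$. These projections commute and are bounded in supremum norm. Set $\xi=\log(g_{l-1}/f_I)$ and $\eta_l=\Pi_1\cdots\Pi_p\xi$. Then $\|\eta_l\|_\infty\le CM$. By telescoping, $\|\xi-\eta_l\|_\infty$ is at most $C$ times the sum over $j$ of the distances from $\xi$ to the range of $\Pi_j$.

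For $l=1$, we have $\xi=-\log f_I$, and each distance is at most $LMr$ by Taylor's theorem and (B2).

For $l>1$, we have $\xi=\Theta_{l-1}(W_{l-1})$. The distance is zero if the rule did not alter coordinate $j$. Otherwise, with $k=k_{l-1}$, either $j$ was deleted and $\epsilon_{kj}<r$, or its new width $b'$ satisfies $\epsilon_{kj}b'^{s_{kj}}\le r$. Lemma A.1(d) gives $O^*(r)$ in both cases. This proves (A5).

The constants so far do not depend on $B$. Choose $B$ so that $\|\Theta_l(W_l)-\eta_l\|_\infty\le BM-1$ for all stages and slices.

*Step 2: bias and variance within a slice.* Condition on the slice memberships of all observations used in the stages. Put

$$a_I=r+|I|,\qquad v_I=\sum_l\min(1,J_l/n_{lI}).$$

For a random $\widehat x$ and a nonrandom $x$, write $\widehat x\simeq x$ if

$$E(\widehat x-x)=O^*(a_I+v_I),\qquad E(\widehat x-x)^2=O^*(a_I^2+v_I).$$

Three operations preserve this relation:

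- changing $x$ by $O^*(a_I)$;
- averaging over $u$ with nonrandom $O^*(1)$ weights;
- applying to one or several such quantities a map whose first two derivatives are $O^*(1)$ on a convex set containing their values.

The last follows from Taylor's theorem and $a_I\le2$, and needs no independence.

We show by induction that

$$\widehat g_l(u)\simeq g_l(u)\quad\text{uniformly in }u.\tag{A6}$$

The case $l=0$ is trivial. Since $|\log\widehat g_l|\le KBM$, so is the case $v_I\ge1$. We may therefore assume $n_{lI}>J_l$.

Let $S=S_{k_l}$. The induction hypothesis and (A5) give $\widehat g_{l-1}\simeq f_Ie^{\eta_l}$. Because $\eta_l$ depends only on $u_{A_l}$ and $A_l\subseteq S$, integrating and inverting gives $1/\widehat g_{l-1,S}\simeq e^{-\eta_l}/f_{I,S}$.

Fix a cell $Q$ of $\mathcal V_l$. For a nonrandom function $\phi$ of $u_{A_l}$, define

$$\widehat G(\phi)=\frac{J_l}{n_{lI}}\sum_{i:Y_i\in I}\frac{1(U_i\in Q)\phi(U_i)}{\widehat g_{l-1,S}(U_{i,S})},\qquad G(\phi)=\mathrm{av}(\phi W_le^{-\eta_l}).$$

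Let $|\phi|\le1$. The earlier stages used other datasets. Given those, $\widehat G(\phi)$ has mean $\mathrm{av}(\phi\widetilde f_l/\widehat g_{l-1,S})$ and variance $O^*(J_l/n_{lI})$. With (A4), this yields

$$\widehat G(\phi)\simeq G(\phi),\quad\text{with constants independent of }\phi.\tag{A7}$$

On $Q$, problem (4) minimizes $\widehat F(\zeta)=\widehat G(e^{-z^\top\zeta})+\mathrm{av}(z)^\top\zeta$ over the convex set $\|z^\top\zeta\|_\infty\le BM$. Let $\widehat\zeta$ be the minimizer, and define $F$ with $G$ in place of $\widehat G$. By Lemma A.1(b), the minimizer $\zeta^*$ of $F$ represents $\Theta_l(W_l)-\eta_l$. By the choice of $B$, it is at distance at least $1/C$ from the boundary of the constraint set.

Let $\Delta$ be the supremum over that set of $\|\nabla(\widehat F-F)\|+\|\nabla^2(\widehat F-F)\|$. Expand $e^{-z^\top\zeta}$ in a power series and apply (A7) to each monomial in $z$. Since $\sum_i(CBM)^i/i!=O^*(1)$, Minkowski's inequality gives $E\Delta^2=O^*(a_I^2+v_I)$.

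Strong convexity of $F$ and optimality of $\widehat\zeta$ give

$$e^{-CM}\|\widehat\zeta-\zeta^*\|^2\le\nabla F(\widehat\zeta)^\top(\widehat\zeta-\zeta^*)\le\Delta\|\widehat\zeta-\zeta^*\|.$$

Thus $\widehat\zeta-\zeta^*=O^*(\Delta)$. Moreover,

$$\widehat\zeta-\zeta^*=-\{\nabla^2F(\zeta^*)\}^{-1}\nabla(\widehat F-F)(\zeta^*)+O^*(\Delta^2).\tag{A8}$$

If $\widehat\zeta$ is interior, (A8) follows by expanding $\nabla\widehat F(\widehat\zeta)=0$. If it is on the boundary, then $\Delta\ge e^{-CM}$, and (A8) holds because every $O^*(\Delta)$ term is then $O^*(\Delta^2)$.

By (A7), the linear term in (A8) has mean $O^*(a_I+v_I)$. Hence $\widehat\theta_l\simeq\Theta_l(W_l)-\eta_l$, and

$$\widehat g_l=\widehat g_{l-1}e^{\widehat\theta_l}\simeq f_Ie^{\eta_l}e^{\Theta_l(W_l)-\eta_l}=g_l.$$

This proves (A6).

*Step 3: summing over slices.* For every constant $C$ there is a constant $C'$ such that

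$$\sum_Ie^{CM_I}\pi_I\le C',\qquad\sum_Ie^{CM_I}\{\pi_Ia_I+\min(\pi_I,r^2)\}\le C'r.\tag{A9}$$

To see this, note that $P_i=\nu[i,i+1)\le L\exp\{-(|i|-1)_+^2/L\}$ by (B1). The slices in $[i,i+1)$ have length at most $r\exp(|i|^{3/2})$. Their number is at most $1+r^{-1}\exp(-|i|^{3/2})$, so their values of $\min(\pi_I,r^2)$ sum to at most $r\exp(-|i|^{3/2})+rP_i^{1/2}$. Summing over $i$ gives (A9).

If $X$ is binomial $(N,\pi)$ and $J\ge1$, then

$$E\min(1,J/X)^2\le E\frac{9J^2}{(X+1)(X+2)}\le\frac{9J^2}{N^2\pi^2}.$$

Together with (A3), this gives

$$(Ev_I^2)^{1/2}\le e^{CM_I}\min(1,r^2/\pi_I).\tag{A10}$$

Now let $k=k_q$ and $\gamma=\gamma_k$, and write $\widehat g_I,g_I$ for $\widehat g_q,g_q$ in slice $I$. The function $\omega=\exp\{\Theta_q(e^{\alpha_k(0,\cdot)})\}$ is the same for all slices, and $1/C\le\omega\le C$. Since $\epsilon_{k0}<r$,

$$W_q=(\pi_I/\pi_{qI})\,e^{\gamma y_I}e^{\alpha_k(0,\cdot)}+O^*(a_I).$$

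Lemma A.1(b)–(c) then gives

$$g_I=(\pi_I/\pi_{qI})\,e^{\gamma y_I}f_I\,\omega+O^*(a_I).\tag{A11}$$

Fix $u$, and let $\varphi(y)=y^ie^{-ty}$ with $i\in\{0,1,2\}$ and $|t|\le\tau$. Let $\widehat T(\varphi)$ be the average of $\varphi(Y)\widehat g(u\mid Y)$ over the reserved observations, and put

$$T(\varphi)=\omega(u)\int\varphi(y)e^{\gamma y}f(u\mid y)\,\nu(dy).$$

Given the stages, $\widehat T(\varphi)$ has variance at most $C/N_k\le Cr^2$. Its conditional mean is $\sum_Iw_I\widehat g_I(u)$, where

$$w_I=E\{\varphi(Y)1(Y\in I)\mid D=k\}=\pi_{qI}\{\varphi(y_I)+O^*(|I|)\}.$$

By (A9), (A11) and (B2), $|\sum_Iw_Ig_I(u)-T(\varphi)|\le Cr$.

Given the slice memberships, the $\widehat g_I$ are independent. By (A6), the conditional mean square of $\sum_Iw_I\{\widehat g_I(u)-g_I(u)\}$ is therefore at most

$$\Big\{\sum_Ie^{CM_I}\pi_I(a_I+v_I)\Big\}^2+\sum_Ie^{CM_I}\pi_I^2(a_I^2+v_I).$$

The first term has expectation at most $Cr^2$ by Minkowski's inequality, (A9) and (A10). So does the second, since $\pi_I^2Ev_I\le e^{CM_I}\pi_Ir^2$. Thus

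$$E\{\widehat T(\varphi)-T(\varphi)\}^2\le Cr^2.\tag{A12}$$

*Step 4: estimating $\gamma$.* Let $h(u,t)=T(ye^{-ty})/T(e^{-ty})$, so that $h(u,\gamma)=\mu_1(u)$. This is the mean of $Y$ under a $\nu$-density $\rho\propto e^{(\gamma-t)y}f(u\mid y)$ with $|\log\rho|\le C\langle y\rangle$. Hence $T(e^{-ty})\ge1/C$ and $|h|+|\partial_th|\le C$. These constants do not depend on $B$, so we may also require $B\ge\sup|h|$. By the Cauchy–Schwarz inequality and (B1),

$$-\partial_th=\int(y-h)^2\rho\,d\nu\ge\frac{\{\int(y-h)^2d\nu\}^2}{\int(y-h)^2\rho^{-1}d\nu}\ge\frac1C.\tag{A13}$$

Let $X_{it}=(\widehat T-T)(y^ie^{-ty})$. For $i=0,1$,

$$\sup_{|t|\le\tau}|X_{it}|\le|X_{i0}|+\int_{-\tau}^\tau|X_{i+1,t}|\,dt.$$

Also $|\widehat h-h|\le C(|X_{0t}|+|X_{1t}|)$. This follows from the ratio in (5) when $|X_{0t}|\le T(e^{-ty})/2$, and from the truncation otherwise. By (A12), $\Lambda(u)=\sup_{|t|\le\tau}|\widehat h(u,t)-h(u,t)|$ satisfies $E\Lambda(u)^2\le Cr^2$ for every $u$.

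If the last dataset is internal, then $\widehat\gamma=\gamma=0$ and (8) follows. Otherwise the internal data are independent of $\widehat h$. The definition of $\widehat\gamma$ and (A13) give

$$\frac{|\widehat\gamma-\gamma|}{C}\le\frac2n\Big|\sum_{i=1}^n\{Y_i-\mu_1(U_i)\}\Big|+\frac2n\sum_{i=1}^n\Lambda(U_i).$$

Since also $|\widehat\gamma-\gamma|\le2\tau$, we get $E(\widehat\gamma-\gamma)^2\le C\{r^2+\min(\tau^2,n^{-1})\}$. Finally, $|\widehat\mu_1(u)-\mu_1(u)|\le\Lambda(u)+C|\widehat\gamma-\gamma|$, which proves (8). ■

**Proof of Theorem 4.2:** For the upper bound, use Theorem 4.1 with $r=2\delta_*$, or the zero estimator if $\delta_*>1/2$.

For the lower bound we use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that distributions indexed by $\sigma\in\{-1,1\}^J$ have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one sign. Then every estimator of $\sigma$ makes at least $J/4$ expected errors for some $\sigma$.

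*Integrated error.* Take a perturbation $(\delta,A,b)$ with $\delta\ge\delta_*/2$ that every dataset misses. Fix a nonzero smooth $\chi$ supported inside $(0,1)$ with $\int\chi=0$ and $|\chi|\le1$. Define

$$\psi_i(u)=\prod_{j\in A}\chi(u_j/b_j-i_j),\quad0\le i_j<\lfloor1/b_j\rfloor,\qquad\psi_\sigma=\sum_i\sigma_i\psi_i.$$

If $A$ is empty, there is a single function $\psi_i=1$. For $s\le m$, we have $[\psi_\sigma]_{j,s}\le Cb_j^{-s}$ when $j\in A$, and $[\psi_\sigma]_{j,s}=0$ otherwise.

Let $P^\circ$ be the product of $N(0,1)$ and the uniform distribution on $\mathscr U$. For a small constant $c>0$, give the internal population the $P^\circ$-density

$$\rho_\sigma(y,u)=1+c\delta\sin(y)\psi_\sigma(u).$$

Then $\mu_1=ce^{-1/2}\delta\psi_\sigma$, and (B1) holds because $L\ge4$. The density $f(u\mid y)$ equals $\rho_\sigma$ if $A$ is nonempty and $1$ otherwise. Thus (B2) follows from (A1) and $\delta\le b_j^{\beta_j}$.

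Set all $\gamma_k=0$, and choose $\alpha_k$ according to the first of (i)–(iii) that holds for dataset $k$.

- Under (i), take $\alpha_k=0$. Integrating out an unmeasured coordinate in $A$ removes $\psi_\sigma$, so the dataset has a distribution free of $\sigma$.
- Under (ii), which excludes the internal dataset, take $\alpha_k=-\log\rho_\sigma$. For small $c$, (A1) and the inequalities in (ii) give (3). The dataset follows a margin of $P^\circ$, again free of $\sigma$.
- Under (iii), take $\alpha_k=0$. Changing one sign contributes divergence at most $Cc^2N_k\delta^2\prod_{j\in A}b_j\le Cc^2$.

For small $c$ the total divergence is at most $1/2$. Given an estimator of $\mu_1$, estimate each $\sigma_i$ by the sign that is closer in $L_2$ on the support of $\psi_i$. Each error costs at least $\delta^2\prod_{j\in A}b_j/C$, and there are at least $2^{-p}/\prod_{j\in A}b_j$ signs. Hence the integrated risk is at least $\delta^2/C$.

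*Error at a fixed $u$.* Use the same construction with the two functions $\pm\prod_{j\in A}\chi_j$, where

$$\chi_j(t)=\kappa\{4(t-u_j)/b_j\}-\lambda_j\kappa\{4(t-u_j')/b_j\}.$$

Here $\kappa$ is smooth, even, nonnegative and supported in $(-1,1)$, with $\kappa(0)=1$. The point $u_j'=u_j\pm b_j/2$ is chosen in $[0,1]$. Each bump has at least half its mass in $[0,1]$, so some $\lambda_j\in[1/2,2]$ makes $\int_0^1\chi_j=0$. All the preceding bounds remain valid, and the two values of $\mu_1(u)$ differ by $2ce^{-1/2}\delta$. The lemma with $J=1$ gives risk at least $\delta^2/C$.

*The term $\min(\tau^2,n^{-1})$.* Let $U$ be uniform and independent of $Y$ in every population. Let $Y$ be $N(0,1)$ externally and $N(t,1)$ internally, with $t=\pm\min(\tau,n^{-1/2})/2$. Conditions (B1)–(B3) hold with $\gamma_k=-t$ and $\alpha_k=t^2/2$. The divergence between the two cases is $2nt^2\le1/2$, and $\mu_1\equiv t$. The lemma with $J=1$ completes the proof for both risks. ■

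**Proof of Theorem 4.3:** There are at most $(C\log n)^{Kp+1}$ candidates, and all are bounded by $B$ whatever the external populations are.

Halving the internal sample multiplies $\delta_*$ by at most $\sqrt2$. Indeed, if $(\delta,A,b)$ is missed by all datasets after halving, then $(\delta/\sqrt2,A,b)$ was missed by all before.

Let $r$ be the smallest dyadic number at least $\max(2\delta_*,n^{-1/2})$. Apply the rule of Section 3 with this $r$ to the first internal half and the external datasets satisfying (B3). The resulting estimator is a candidate, and by Theorem 4.1 its risk is at most $C(\delta_*^2+n^{-1})$. If no such $r\le1$ exists, the zero function satisfies the same bound.

It remains to bound the cost of selection, by the usual hold-out argument (cf. Györfi et al., 2002, Chapter 7). Condition on the candidates. For a candidate $g$, let

$$Z_g=\{Y-g(U)\}^2-\{Y-\mu_1(U)\}^2,\qquad d_g=EZ_g=E\{g(U)-\mu_1(U)\}^2$$

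in the internal population. We have $|Z_g|\le2|g-\mu_1|(|Y|+B)$. By (B1)–(B2), $E(e^{|Y|}\mid U)\le C$ and the density of $U$ lies in $[1/C,C]$. For a small constant $\lambda>0$, it follows that

$$Ee^{\pm\lambda Z_g}\le1\pm\lambda d_g+C\lambda^2d_g\le\exp(\pm\lambda d_g+\lambda d_g/2).$$

Let $\bar Z_g$ be the average over the second internal half, and let $\xi=\max_g(|\bar Z_g-d_g|-d_g/2)$. Then $E\exp(\lambda\lfloor n/2\rfloor\xi)$ is at most twice the number of candidates. Jensen's inequality gives $E\xi\le C\log\log n/n$.

The selected candidate $\widehat g$ minimizes $\bar Z_g$, so $d_{\widehat g}\le3d_g+4\xi$ for every $g$. Taking expectations gives (10). ■

**Proof of Corollary 4.1:** Replacing every nonzero $\epsilon_{kj}$ by one cannot increase $\delta_*$. It decreases $\delta_*$ by a factor of at most $2L$, as is seen by dividing the height of a missed perturbation by $2L$. We may therefore assume $\epsilon_{kj}\in\{0,1\}$.

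Fix $A$ and a set $\mathcal E$ of datasets required to satisfy (ii). The smallest admissible widths are then

$$b_j=\delta^{1/\max(\beta_j,\,\max_{k\in\mathcal E}s_{kj})},\qquad j\in A.$$

Every other dataset with $A\subseteq S_k$ must satisfy (iii). With these widths, that requirement is $N(A,\mathcal E)\,\delta^{2+d(A,\mathcal E)}\le1$. Maximizing $\delta$ over $A$ and $\mathcal E$ gives (11). ■
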